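# Message Size and the Maximum Convergence Rate of Time-Invariant Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a network seek the minimizer of the average of their local functions. We ask how fast this can be done when all nodes repeat the same smooth, reflection-symmetric update and mix their messages with a fixed doubly stochastic matrix $W$. Speed is measured by the largest modulus $\rho$ of a non-unit eigenvalue of the linearized iteration. The answer is governed by an explicit spectral quantity $\Theta(\rho)$, the factor by which the error of optimal polynomial averaging overshoots $\rho^k$.

Let $s$ be the number of distinct non-unit eigenvalues of $W$ and $q$ the number of vectors in a message. Suppose that the method must tolerate a relative error $2^{-b}$ in the link gains. For $q\ge s$ and $b$ above an explicit minimum, rate $\rho$ is attainable if and only if $qb$ exceeds $\Theta(\rho)$, up to factors polynomial in $s$. For $q<s/2$ we prove a bound on $\Theta(\rho)$ that holds even with unlimited memory and exactly known gains. On large random $d$-regular networks with $d\ge3$, the best rate therefore tends to $1/\sqrt{d-1}$ for every $1\le q<s/2$, whereas it is zero for $q\ge s$ if the gains are exact.

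The positive results use a Newton method that sends $q$ vectors and $q$ matrices, and whose rate does not depend on the objective. It converges globally if the global function is strongly convex and the local Hessians are bounded and Lipschitz.

## I. Introduction

Sensor networks, power grids and computer clusters consist of units that compute locally and talk to a few neighbors. In distributed optimization, each unit holds one term of a cost function, and all units need the minimizer of the sum. Every iteration costs a communication round, so a basic question is how much the error can be reduced per round. Three criteria help to place the existing answers.

The first separates gradient methods [2], [3] from methods that also exchange Hessians [1], [8]. For the former there are complexity lower bounds [4], [5] and worst-case rates for particular families of algorithms [6], [7]. These depend on the conditioning of the objective, and they do not constrain methods that transmit Hessians.

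The second separates methods that run in phases from time-invariant ones. Phases allow exact averaging in finitely many rounds [9], and hence superlinear optimization [10]. A time-invariant method repeats a single update. It needs no common clock, but the limits on its speed are much less clear.

The third is the number of vectors in a message. EXTRA [2] and Newton–Raphson consensus [8] send one, and gradient tracking [3] sends two. For averaging with one transmitted variable, a memory register gives the Chebyshev rate [11]. Further memory is useless if the method must handle every spectrum in an interval [12], [13]. On a given network this is false, as an example in [13] shows. We know of no earlier limit that covers a given network, several vectors per message and unlimited memory.

Marelli, Xu, Fu and Huang [1] set the goal of reaching the maximum possible rate on a given network, with messages that do not grow with its size. They proposed a time-invariant Newton method with two vectors per message. They tuned its step size to minimize the largest non-unit eigenvalue of the linearized iteration. We study the same criterion over all time-invariant methods in the sense of Section II. With $s,q,b,\Theta$ as in the abstract, the contributions are as follows.

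1. **A two-sided law.** For $q\ge s$ and $b$ above an explicit minimum, rate $\rho$ requires $qb\ge\Theta(\rho)/(3s)$. It is attained once $qb\ge32s(1+\log s)\Theta(\rho)$. This holds on directed and undirected networks.
2. **A barrier for short messages.** If $q<s/2$, then $\Theta(\rho)\le s^C\log(4/\sigma)$, where $\sigma$ is the least distance between distinct eigenvalues and $C$ is absolute. Memory, scalar messages, matrix messages and knowledge of $W$ are unrestricted. The proof uses a Schottky-type inequality with polynomial dependence on $s$.
3. **The exact limit on large networks.** For symmetric rational networks whose spectra fill an interval finely enough, one vector per message is asymptotically as good as any $q<s/2$.
4. **An attaining method.** A Newton method achieves the positive results at every sufficiently nondegenerate local minimizer. The linear rates are also achieved globally, under the assumptions used for global convergence in [1].

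Section II defines the methods and their rate. Section III presents the Newton method, and Section IV selects its coefficients. Section V proves the lower bounds, and Section VI proves global convergence. Section VII gives examples and Section VIII concludes. The Schottky-type inequality is proved in the Appendix.

## II. Problem statement

**Notation 1.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf I$ for the identity and $\mathbf 1$ for the vector of ones. Bold letters stack node variables, and a bar denotes their average. Logarithms are natural unless a base is shown.

There are $I$ nodes, and node $i$ knows $f^i:\mathbb R^N\to\mathbb R$. The goal is a local minimizer $x_\star$ of $f=\frac1I\sum_if^i$. The gain matrix $W=[w^{i,j}]$ is doubly stochastic and irreducible, but need not be symmetric. Let $\Lambda$ be the set of its distinct eigenvalues other than $1$, and assume $s=|\Lambda|\ge2$. Let $\sigma\le2$ be the least distance between two points of $\Lambda\cup\{1\}$.

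In a *time-invariant method*, the state $\xi^i$ of a node is a finite list of scalars, vectors in $\mathbb R^N$ and $N\times N$ matrices. One of the vectors is the estimate $x^i$. A fixed sublist $\operatorname{msg}(\xi^i)$ is transmitted, and
$$
\xi^i_{k+1}=\Phi\Big(f^i;\ \xi^i_k,\ \sum_jw^{i,j}\operatorname{msg}(\xi^j_k)\Big).\tag{1}
$$
The map $\Phi$ is the same for all nodes and times. It may be designed using all of $W$, and it may perform any local computation with $f^i$. The *memory* $m$ is the number of vectors in the state. The *message size* $q\ge1$ is the number of vectors in the message. Scalars and matrices are not counted.

Our lower bounds use only the *test problems* $f^i(x)=\frac{\gamma_0}2\|x-a^i\|^2$, for one fixed $\gamma_0>0$. A diagonal matrix $J$ with entries $\pm1$ acts on vectors by $v\mapsto Jv$, on matrices by $H\mapsto JHJ$, and trivially on scalars. All methods are required to satisfy the following.

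**Assumption 1.** There is a state $\xi_0$, fixed by every $J$, with this property. On the test problems, $\Phi$ is a $C^1$ function of $a^i$ and its other two arguments near $(0,\xi_0,\operatorname{msg}(\xi_0))$, and it commutes with every $J$.

Every coordinate-free rule has this symmetry. It prevents a vector from being disguised as $N$ scalars.

**Definition 1.** Let $0\le\rho<1$. A method has *rate $\rho$ on $W$* if the following hold on the test problems.

1. For small $\mathbf a$, (1) has an equilibrium $\boldsymbol\xi(\mathbf a)$ at which all estimates equal $\bar a$. It is differentiable at $0$, and $\boldsymbol\xi(0)=\mathbf 1\otimes\xi_0$.
2. Let $\Gamma$ be the Jacobian of (1) at $\boldsymbol\xi(0)$. In every direction fixed by $\Gamma$, the vector components are the same at all nodes.
3. Every eigenvalue of $\Gamma$ other than $1$ has modulus at most $\rho$.

It has rate $\rho$ *with precision* $b\ge1$ if it has rate $\rho$ on every network
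$$
W_\tau=(1-\tau)W+\tau\mathbf I,\qquad0\le\tau\le2^{-b}.
$$
We write $\rho_q(W)$ and $\rho_{q,b}(W)$ for the corresponding infima over methods of message size at most $q$.

**Remark 1.** Condition 3 is the criterion of [1]. Unit eigenvalues are discounted because tracking methods conserve network sums. Condition 2 ensures that they hide no persistent disagreement. The definition concerns all modes of the iteration. It does not bound one output along one specially initialized trajectory. The method of [1], with a constant common step size, has the form (1) with $q=2$.

For a compact set $K\subset\mathbb C$, let
$$
E_k(K)=\min\Big\{\max_{\lambda\in K}|p(\lambda)|:\ \deg p\le k,\ p(1)=1\Big\}.
$$
This is the classical error measure of polynomial iterations [14]. If $K$ is symmetric about the real axis, the minimizer can be taken real. Put $E_k=E_k(\Lambda)$. Then $E_0=1$, $E_k\le1$ for all $k$, and $E_k=0$ exactly when $k\ge s$. The *overshoot* of the network is
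$$
\Theta(\rho)=\max_{0\le k<s}E_k\,\rho^{-k}.\tag{2}
$$
For a real spectrum it is found by solving $s$ linear programs.

## III. Proposed method

In this section we reduce optimization to the design of a linear filter. Section III-A describes the filters, and Section III-B builds a Newton method on them. Section III-C relates this method to earlier ones.

### A. Consensus filters

Node $i$ has an input $u^i_k$ in a finite-dimensional normed space and wants to track $\bar u_k$. We extend dynamic average consensus [15] as follows. A *$q$-filter* is a list of real polynomials $c_0,\dots,c_T$ with $\deg c_t\le\min\{t,q-1\}$. It runs
$$
\mathbf y_{k+1}=\mathbf y_k-\sum_{t=0}^Tc_t(W)(\mathbf I-W)\mathbf y_{k-t}+\mathbf u_{k+1}-\mathbf u_k,\tag{3}
$$
where all signals vanish for $k\le0$.

This needs only $q$ transmitted variables per round. Put $\mathbf e^0_k=(\mathbf I-W)\mathbf y_k$ and $\mathbf e^j_k=W\mathbf e^{j-1}_{k-1}$ for $1\le j<q$. In round $k$ the nodes send $\mathbf y_k,\mathbf e^0_{k-1},\dots,\mathbf e^{q-2}_{k-1}$. Since $j\le t$, each term $W^j(\mathbf I-W)\mathbf y_{k-t}=\mathbf e^j_{k-t+j}$ is either current or locally stored.

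The characteristic polynomial of the filter is
$$
Q(z,\lambda)=1-z+(1-\lambda)\sum_{t=0}^Tc_t(\lambda)z^{t+1}.\tag{4}
$$
For $0<\rho<1$, the filter is *$\rho$-stable on $W$* if $Q(z,\lambda)\ne0$ for all $|z|\le1/\rho$ and $\lambda\in\Lambda$.

**Lemma 1.** Let the filter be $\rho$-stable on $W$.

(a) With constant inputs, each eigenvalue of its state recursion equals $1$ or has modulus less than $\rho$. In a fixed state, $y^i$ is independent of $i$ and the stored variables vanish.

(b) There are $0<r<\rho$ and $C$ such that, for all inputs,
$$
\max_i\|y^i_k-\bar u_k\|\le C\sum_{t=1}^kr^{k-t}\max_j\|u^j_t-u^j_{t-1}\|.\tag{5}
$$

*Proof.* An eigenvector with eigenvalue $\mu\ne0$ gives a two-sided trajectory with $\mathbf y_k=\mu^k\mathbf y$. The stored variables are determined by $\mathbf y$, so $\mathbf y\ne0$ and $Q(1/\mu,W)\mathbf y=0$. The matrix $Q(z,W)$ acts as $1-z$ on the span of $\mathbf 1$. For $|z|\le1/\rho$ it is invertible on the invariant subspace of zero-mean vectors. This proves (a).

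The generating functions satisfy $Q(z,W)\mathbf y(z)=(1-z)\mathbf u(z)$. Hence $\bar y_k=\bar u_k$. On zero-mean vectors, $Q(z,W)^{-1}$ is holomorphic in a disc of radius larger than $1/\rho$. Its Taylor coefficients are therefore $O(r^k)$ for some $r<\rho$, which proves (b). ∎

### B. The Newton iteration

Fix $\beta,\eta>0$, with $\gamma_0\ge1/\beta$. For a symmetric matrix $H$, let $B(H)$ be obtained by raising every eigenvalue below $1/(2\beta)$ to that value. Node $i$ feeds the filter with the pair
$$
u^i_k=\big(\nabla^2f^i(x^i_k)x^i_k-\nabla f^i(x^i_k)+v^i_k,\ \ \nabla^2f^i(x^i_k)\big).\tag{6}
$$
From the output $y^i_k=(l^i_k,H^i_k)$ it computes
$$
x^i_{k+1}=x^i_k-B(H^i_k)^{-1}\big(H^i_kx^i_k-l^i_k\big),\qquad
v^i_{k+1}=\max\Big\{0,\,1-\frac\eta{\|v^i_k\|}\Big\}v^i_k,\tag{7}
$$
where $v^i_{k+1}=0$ if $v^i_k=0$. The initialization is $x^i_1=0$ and $v^i_1=\nabla f^i(0)$. The variable $v^i_k$ vanishes after finitely many rounds and serves only for global convergence. A message consists of $q$ vectors and $q$ matrices.

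**Proposition 1.** If the filter is $\rho$-stable on $W$, the method (3), (6), (7) has rate $\rho$ on $W$. More generally, suppose that the $f^i$ are $C^3$ near $x_\star$, that $\nabla f(x_\star)=0$, and that $H_\star=\nabla^2f(x_\star)\succeq\beta^{-1}\mathbf I$. Then the Jacobian at the corresponding equilibrium has the same nonzero eigenvalues as the filter.

*Proof.* The equilibrium is $x^i=x_\star$ and $y^i=(H_\star x_\star,H_\star)$, with all other variables zero. Near it, $B(H)=H$ and $v^i_{k+1}=0$, so the update is $C^1$. Replace each pair $(l,H)$ in the filter by $(\tilde l,H)$, where $\tilde l=l-Hx_\star$. Then
$$
x^i_{k+1}-x_\star=(H^i_k)^{-1}\tilde l^i_k .
$$
The input of the $\tilde l$ filter is $\nabla^2f^i(x)(x-x_\star)-\nabla f^i(x)+v$. Its derivative in $x$ vanishes at $x_\star$. Moreover $\tilde l=0$ at the equilibrium, so $x_{k+1}$ does not depend on $H_k$ to first order.

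Order the variables as $v$, the $\tilde l$ filter, $x$, and the $H$ filter. The Jacobian is then block triangular. Its diagonal blocks are zero for $v$ and $x$, and are copies of the filter recursion otherwise. On the test problems, Assumption 1 and condition 1 of Definition 1 are immediate. Conditions 2 and 3 follow from Lemma 1(a). ∎

### C. Comparison with similar algorithms

Apart from $v^i_k$, the variables (6) are those of Newton–Raphson consensus [8]. The map $B$ is the one in [1], with half the threshold. The variable $v^i_k$ implements the classical Newton homotopy.

In [1] the speed is tuned by damping the Newton step. For real second eigenvalue $\lambda_2$, the offline rule given there aims at the rate $\sqrt{\lambda_2}$. Here the step is undamped, and all tuning takes place in the filter.

## IV. Filter selection for a prescribed rate

In this section we convert the optimal polynomials in (2) into one time-invariant filter.

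**Theorem 1.** Let $0<\rho<1$, and suppose that
$$
q\ge s,\qquad b\ge14s\log_2\frac{12}{\rho\sigma},\tag{8}
$$
$$
qb\ge32s(1+\log s)\,\Theta(\rho).\tag{9}
$$
Then some $q$-filter is $\rho$-stable on every network whose non-unit eigenvalues lie within $2^{1-b}$ of $\Lambda$. In particular, the method of Section III has rate $\rho$ with precision $b$.

The construction starts from real polynomials $p_k$ with $\deg p_k\le k$ and $p_k(1)=1$. Form the power series
$$
F(z,\lambda)=\exp\Big(-\sum_{k\ge1}\frac{p_k(\lambda)}kz^k\Big).\tag{10}
$$
The coefficient of $z^k$ in $F$ has degree at most $k$ in $\lambda$. Also $F(z,1)=1-z$ as a formal series. Hence
$$
F(z,\lambda)=1-z+(1-\lambda)\sum_{t\ge0}\tilde c_t(\lambda)z^{t+1},\qquad\deg\tilde c_t\le t.\tag{11}
$$
This has the form (4), and $F$ has no zeros where the exponent converges. It remains to truncate the series and to lower the degree in $\lambda$.

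*Proof of Theorem 1.* Put $R=1/\rho$ and
$$
\kappa=\Big(\frac{12R}\sigma\Big)^s\ge(6R)^s,\qquad M=2(1+\log s)\Theta(\rho)\ge3,\qquad\omega(\lambda)=\prod_{\mu\in\Lambda}\frac{\lambda-\mu}{1-\mu}.
$$
For $k<s$, let $p_k$ attain $E_k$. For $k\ge s$, let $p_k=\omega^{\lfloor k/s\rfloor}$.

*Truncation.* Let $p$ be $\omega$ or one of $p_1,\dots,p_{s-1}$. It has degree at most $s$ and modulus at most $1$ on $\Lambda\cup\{1\}$. Lagrange interpolation gives $|p|\le(s+1)(3/\sigma)^s\le\kappa/2$ on $|\lambda|\le2$. By the Schwarz lemma,
$$
|p(\lambda)-p(\mu)|\le\kappa|\lambda-\mu|\qquad(\mu\in\Lambda,\ |\lambda-\mu|\le1).\tag{12}
$$
Let $U$ be the union of the closed discs of radius $h=\kappa^{-3}\le\sigma/12$ centered on $\Lambda$. By (12), on $U$ and for every $k\ge1$,
$$
|p_k|\le E_k+\kappa^{-k/s}\le E_k+(6R)^{-k}.
$$
Thus the exponent in (10) converges uniformly for $|z|\le2R$ and $\lambda\in U$. For $|z|\le R$ its modulus is at most $M$. Let $F_T$ be (11) truncated at $t=T$. For large $T$,
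$$
\tfrac12e^{-M}\le|F_T(z,\lambda)|\le e^M+\tfrac12\qquad(|z|\le R,\ \lambda\in U).\tag{13}
$$

*Degree reduction.* Put $n=\lfloor q/s\rfloor\ge q/(2s)$, and let $c_t$ be the remainder of $\tilde c_t$ modulo $\omega^n$. These polynomials form a $q$-filter. For $\lambda$ in the interior of $U$, Hermite's remainder formula gives
$$
F_T(z,\lambda)-Q(z,\lambda)=\frac{1-\lambda}{2\pi\mathrm i}\oint_{\partial U}\frac{\omega(\lambda)^n}{\omega(\zeta)^n}\,\frac{F_T(z,\zeta)-1+z}{(1-\zeta)(\zeta-\lambda)}\,d\zeta .
$$
Let $|z|\le R$, and let $\lambda$ be within $2^{1-b}$ of $\Lambda$. By (8), $2^b\ge\kappa^{14}$, so $2^{1-b}\le h/2$. By (12), $|\omega(\lambda)|\le\kappa2^{1-b}$. For $\zeta\in\partial U$ we have
$$
|\omega(\zeta)|\ge\frac{h(\sigma/2)^{s-1}}{2^s}\ge\kappa^{-4},\qquad|1-\zeta|\ge\frac\sigma2,\qquad|\zeta-\lambda|\ge\frac h2 .
$$
Also $|F_T(z,\zeta)-1+z|\le4Re^M$ and $|1-\lambda|\le3$. The contour has length $2\pi sh$, and $48sR/\sigma\le2\kappa$. Therefore
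$$
|F_T-Q|\le\frac{48sR}\sigma e^M\big(2\kappa^52^{-b}\big)^n\le e^M\big(\kappa^72^{-b}\big)^n\le e^M2^{-nb/2}.
$$
By (9), $nb\ge8M$, so the last expression is less than $e^{-M}/2$. With (13), this gives $Q(z,\lambda)\ne0$.

Finally, the eigenvalues of $W_\tau$ differ from those of $W$ by at most $2\tau$. The last claim now follows from Proposition 1. ∎

## V. Limits for all time-invariant methods

In this section we show that the overshoot also limits every other method.

**Theorem 2.** Suppose that a time-invariant method with message size $q$ and memory $m$ has rate $\rho\in(0,1)$ on $W$.

(a) If it has this rate with precision $b$, then
$$
\Theta(\rho)\le1+4sq\log\frac{17\cdot2^b}\sigma .
$$

(b) If $q<s/2$, then, for an absolute constant $C$,
$$
\Theta(\rho)\le s^C\log\frac4\sigma .
$$

(c) If $q<s$, then $\Theta(\rho)\le2m$.

**Remark 2.** Under (8), the bound in (a) is at most $3sqb$. Together with Theorem 1, this gives the two-sided law of the introduction. Parts (a) and (b) hold for any memory. Part (b) assumes no tolerance to errors in $W$. Its constant is large, and we have not tried to optimize it.

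We prove the theorem through two lemmas.

**Lemma 2.** Each method determines real $m\times m$ matrices $A_0,A_1$, independent of the network, such that
$$
P(z,\lambda)=\det\big(\mathbf I-z(A_0+\lambda A_1)\big)
$$
has degree at most $q$ in $\lambda$ and satisfies the following.

(a) Suppose that the method has rate $\rho$ on $W$, and let $|z|<1/\rho$. Then $P(z,\lambda)\ne0$ for $\lambda\in\Lambda$, and $P(z,1)\ne0$ unless $z=1$.

(b) Suppose that the method has rate $\rho$ on a family of networks with more than $q$ distinct non-unit eigenvalues in total. Then $P(1,1)=0$.

*Proof.* The derivatives of $\Phi$ at $(0,\xi_0,\operatorname{msg}(\xi_0))$ commute with all $J$. The first coordinates of the vectors are exactly the components that every $J$ multiplies by $J_{11}$. They therefore decouple from all other components. Writing $\zeta^i\in\mathbb R^m$ for them, the linearization is
$$
\zeta^i_{k+1}=A_0\zeta^i_k+A_1\sum_jw^{i,j}\zeta^j_k+g\,a^i_{(1)},
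$$
where $a^i_{(1)}$ is the first coordinate of $a^i$. Only $q$ entries of $\zeta^j$ are sent. Hence $\operatorname{rank}A_1\le q$, which bounds the degree of $P$.

The corresponding block of $\Gamma$ is $\Gamma_1=\mathbf I\otimes A_0+W\otimes A_1$. Its eigenvalues are those of the matrices $A_0+\lambda A_1$, for $\lambda\in\Lambda\cup\{1\}$. Suppose that $Wu=\lambda u$ with $\lambda\ne1$ and $u\ne0$. A fixed vector $\zeta\ne0$ of $A_0+\lambda A_1$ would give the fixed direction $u\otimes\zeta$, contrary to condition 2. Condition 3 then gives (a).

For (b), suppose that $P(1,1)\ne0$. Then $\mathbf I-\Gamma_1$ is invertible on every network of the family. Let $d^\top\zeta^i$ be the first coordinate of the estimate. Differentiating condition 1 gives
$$
(\mathbf I\otimes d^\top)(\mathbf I-\Gamma_1)^{-1}(\mathbf I\otimes g)=\tfrac1I\mathbf 1\mathbf 1^\top .
$$
Apply both sides to an eigenvector of $W$. The function $G(\lambda)=d^\top(\mathbf I-A_0-\lambda A_1)^{-1}g$ equals $1$ at $\lambda=1$ and vanishes at every other eigenvalue. However,
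$$
G(\lambda)P(1,\lambda)=-\det\begin{bmatrix}\mathbf I-A_0-\lambda A_1&g\\ d^\top&0\end{bmatrix}
$$
is a polynomial of degree at most $q$. It has more than $q$ zeros and is nonzero at $1$, a contradiction. ∎

The polynomial $t_k(\lambda)=\operatorname{tr}(A_0+\lambda A_1)^k$ has degree at most $k$. For small $z$,
$$
\log P(z,\lambda)=-\sum_{k\ge1}\frac{t_k(\lambda)}kz^k.\tag{14}
$$
Let $\tau$ be either identically zero or uniformly distributed on $[0,2^{-b}]$. For $\lambda\in\Lambda\cup\{1\}$ put
$$
\psi_\lambda(z)=\mathbb E\log\big|P\big(z,\lambda+\tau(1-\lambda)\big)\big| .
$$

**Lemma 3.** Suppose that the method has rate $\rho$ on $W_\tau$ for every value of $\tau$, and that $P(1,1)=0$. Let $\lambda_0\in\Lambda$ and $0<R<1/\rho$. If $\psi_\lambda-\psi_{\lambda_0}\le M$ on $|z|=R$ for all $\lambda\in\Lambda\cup\{1\}$, then $E_kR^k\le1+4kM$ for all $k$.

*Proof.* Since $M\ge0$ and $E_k\le1$, we may assume $R>1$ and $k\ge1$. Define
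$$
p(\lambda)=\mathbb E\,t_k\big(\lambda+\tau(1-\lambda)\big)-\mathbb E\,t_k\big(\lambda_0+\tau(1-\lambda_0)\big),
$$
a polynomial of degree at most $k$. By Lemma 2(a), $\psi_\lambda-\psi_{\lambda_0}$ is subharmonic on $|z|<1/\rho$. It vanishes at $0$, so its mean on $|z|=R$ is nonnegative. The nonnegative function $M-\psi_\lambda+\psi_{\lambda_0}$ thus has mean at most $M$. Hence the $k$-th Fourier coefficient of $\psi_\lambda-\psi_{\lambda_0}$ on this circle has modulus at most $M$.

For $\lambda\in\Lambda$ the function is harmonic, and by (14) the coefficient is $-R^kp(\lambda)/(2k)$. So $|p|\le2kMR^{-k}$ on $\Lambda$.

For $\lambda=1$, let $n\ge1$ be the order of the zero of $P(\cdot,1)$ at $z=1$. The function is $n\log|1-z|$ plus a harmonic function. Since $R>1$, its coefficient is
$$
-\frac1{2k}\Big(R^k\big(p(1)-n\big)+nR^{-k}\Big).
$$
Hence $|p(1)|\ge1-R^{-2k}-2kMR^{-k}$. By definition, $E_k|p(1)|\le\max_\Lambda|p|$. Using $E_k\le1$, we obtain $E_k\le R^{-2k}+4kMR^{-k}$. ∎

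*Proof of Theorem 2.* In all three cases Lemma 2(b) gives $P(1,1)=0$.

(a) Let $\tau$ be uniform and fix $\lambda_0\in\Lambda$. The point $\mu=\lambda_0+\tau(1-\lambda_0)$ is uniform on a segment of length $h\ge2^{-b}\sigma$ in the closed unit disc. For any $\zeta\in\mathbb C$ and $|\lambda|\le1$,
$$
\log|\lambda-\zeta|-\mathbb E\log|\mu-\zeta|\le\mathbb E\log\Big(1+\frac2{|\mu-\zeta|}\Big)\le\frac2h\int_0^{h/2}\log\frac3t\,dt\le\log\frac{17}h .
$$
The middle step holds because the expectation is largest when $\zeta$ is the midpoint of the segment. Sum over the at most $q$ roots $\zeta$ of $P(z,\cdot)$. Lemma 3 then applies with $M=q\log(17\cdot2^b/\sigma)$, for every $R<1/\rho$. Let $R\to1/\rho$.

(b) Let $\tau=0$ and $L=q\log(4/\sigma)$. For any set $S$ of $q+1$ points of $\Lambda$, Lagrange interpolation gives
$$
\max_{|\lambda|\le1}|P(z,\lambda)|\le(q+1)(2/\sigma)^q\max_{\lambda\in S}|P(z,\lambda)|\le e^L\max_{\lambda\in S}|P(z,\lambda)|.\tag{15}
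$$
So at each $z$, at most $q$ of the $s$ harmonic functions $\psi_\lambda$, $\lambda\in\Lambda$, lie more than $L$ below their maximum. A strict majority is therefore within $L$ of it. On the circle of radius $R=(1-1/s)/\rho$, Lemma 5 of the Appendix bounds all their differences by $Ls^{C_1+98}$. By (15), $\psi_1$ exceeds their maximum by at most $L$.

Lemma 3 thus applies with $M=L(1+s^{C_1+98})$. Since $(1-1/s)^k\ge1/e$ for $k<s$, we get $\Theta(\rho)\le e(1+4sM)$. This has the stated form.

(c) By Lemma 2, $|t_k|\le m\rho^k$ on $\Lambda$ and $|t_k(1)|\ge1-m\rho^k$. Hence $E_k(1-m\rho^k)\le m\rho^k$, and so $E_k\le2m\rho^k$. ∎

We finish this section with the extreme case of a nilpotent linearization.

**Proposition 2.** Rate $0$ is impossible if $q<s$. It is also impossible with any finite precision, whatever $q$ is. If $W$ is diagonalizable, rate $0$ on $W$ is attained with $q=s$.

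*Proof.* In the first two cases, Lemma 2(a) would give $P(\cdot,\lambda)\equiv1$ for more than $q$ values of $\lambda$. Then $P\equiv1$, contrary to Lemma 2(b).

For the last claim we pipeline finite-time consensus [9]. In round $k$, send $\mathbf u_k,W\mathbf u_{k-1},\dots,W^{s-1}\mathbf u_{k-s+1}$. Replace (3) by $\mathbf y_k=\omega(W)\mathbf u_{k-s}$, with $\omega$ as in Section IV. Every entry of $\mathbf y_k$ equals $\bar u_{k-s}$. This filter has no feedback, so the proof of Proposition 1 gives a nilpotent Jacobian. ∎

## VI. Guaranteed global convergence

In this section we show that the rate of Proposition 1 is realized from the prescribed initialization. As in [1], the local functions need not be convex.

**Assumption 2.** For all $x$ and $i$, $\nabla^2f(x)\succeq\beta^{-1}\mathbf I$ and $\|\nabla^2f^i(x)\|\le\gamma$. Each $\nabla^2f^i$ is $\delta$-Lipschitz.

**Theorem 3.** Let the filter be $\rho$-stable on $W$. There is $\eta_0>0$, depending only on $\beta,\gamma,\delta,\rho,W$ and the filter, with the following property. Under Assumption 2, if $0<\eta\le\eta_0$, then $\max_i\|x^i_k-x_\star\|=O(\rho^k)$.

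*Proof.* Below, $C$ depends only on the listed quantities, $r$ is as in (5), and $\eta\le1$. Let $\hat x_k$ solve $\nabla f(\hat x_k)=\bar v_k$. Then $\hat x_1=0$ and $\|\hat x_{k+1}-\hat x_k\|\le\beta\eta$. Moreover, $\hat x_k=x_\star$ for all $k\ge k_0=1+\lceil\max_i\|\nabla f^i(0)\|/\eta\rceil$. For $t\le k$ put
$$
d_{t,k}=\max_j\|x^j_t-\hat x_k\|,\qquad d_k=d_{k,k}.
$$
Thus $d_1=0$ and $d_{t,k}\le d_t+\beta\eta(k-t)$.

Fix $k$. The sequence $t\mapsto H^i_t\hat x_k-l^i_t$ is the response of the filter to inputs that differ from $\nabla f^j(\hat x_k)-v^j_t$ by at most $\delta d_{t,k}^2/2$. The latter signal has norm at most $\gamma\beta\eta\min\{k,k_0\}$ at $t=1$. Its increments have norm at most $\eta$ and vanish after $k_0$. Its average is zero at $t=k$. By (5),
$$
\|H^i_k\hat x_k-l^i_k\|\le C\eta\min\{1,r^{k-k_0}\}+C\sum_{t\le k}r^{k-t}d_{t,k}^2.\tag{16}
$$
Comparing the Hessian inputs with the constants $\nabla^2f^j(\hat x_k)$ gives, in the same way,
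$$
\|H^i_k-\nabla^2f(\hat x_k)\|\le Cr^k+C\sum_{t\le k}r^{k-t}d_{t,k}.\tag{17}
$$
Write $H=H^i_k$ and $B=B(H)$. From (7),
$$
x^i_{k+1}-\hat x_k=B^{-1}(B-H)(x^i_k-\hat x_k)-B^{-1}(H\hat x_k-l^i_k).\tag{18}
$$
Here $\|B^{-1}\|\le2\beta$ and $\|B-H\|\le\max\{0,\|H-\nabla^2f(\hat x_k)\|-1/(2\beta)\}$.

Suppose that $d_t\le\sqrt\eta$ for $t\le k$. The sums in (16) and (17) are then at most $C\eta$ and $C\sqrt\eta$, respectively. For small $\eta$ this gives $\|B-H\|\le Cr^k$. The same estimates hold at earlier times, so (18) yields
$$
d_{t+1}\le Cr^td_t+C\eta\qquad(t\le k).
$$
Since $Cr^t\le1/2$ after a bounded number of steps, $d_{k+1}\le C\eta\le\sqrt\eta$ for small $\eta$. By induction, $d_k\le\sqrt\eta$ for all $k$.

For $k\ge k_0$, (16) and (18) now give
$$
d_{k+1}\le C'r^k+C\sqrt\eta\sum_{t=k_0}^kr^{k-t}d_t,
$$
where $C'$ may also depend on $k_0$. Choose $\eta_0$ so that $C\sqrt{\eta_0}\le(\rho-r)/2$. If $d_t\le C''\rho^t$ for $k_0\le t\le k$, the right side is at most $C'r^k+\frac12C''\rho^{k+1}$. For large $C''$, induction gives $d_k\le C''\rho^k$. ∎

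## VII. Examples

### A. Large networks with a spectral gap

Let $K\subset[-1,1)$ be a finite union of compact intervals of positive length. Since $E_{k+j}(K)\le E_k(K)E_j(K)$, the limit
$$
\rho_K=\lim_kE_k(K)^{1/k}=\inf_kE_k(K)^{1/k}\in(0,1)
$$
exists. For $K=[\lambda_-,\lambda_+]$ it is the Chebyshev rate $(\sqrt\chi-1)/(\sqrt\chi+1)$, where $\chi=(1-\lambda_-)/(1-\lambda_+)$.

**Corollary 1.** Consider symmetric networks with $I\to\infty$. Suppose that their gains are rational, with a common denominator $D$ satisfying $\log D\le I^{O(1)}$. Suppose also that the Hausdorff distance between $\Lambda$ and $K$ is at most $h=o(1/\log^2I)$.

(a) If $1\le q<s/2$, and either $K$ is one interval or $q\to\infty$, then $\rho_q(W)\to\rho_K$.

(b) Fix $0<\rho<\rho_K$. There is $c>0$ such that, for large $I$, rate $\rho$ with precision $b$ requires $qb\ge e^{c/\sqrt h}$. Rate $\rho$ with $q<s$ requires $m\ge e^{c/\sqrt h}$.

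*Proof.* The distinct eigenvalues of $DW$ are the roots of a monic squarefree integer polynomial. Its discriminant has modulus at least $1$, and its roots differ by at most $2D$. Hence $\log(4/\sigma)\le I^2\log(2D)\le I^{O(1)}$.

Let $K_h$ be the closed real $h$-neighborhood of $K$. Each point of $K_h$ is joined to $\Lambda$ by a segment in $K_h$ of length at most $2h$. For $\deg p\le k$, Markov's inequality gives
$$
\max_{K_h}|p|\le\max_\Lambda|p|+C_Khk^2\max_{K_h}|p| .
$$
For $k=\lfloor(2C_Kh)^{-1/2}\rfloor$ it follows that $E_k\ge\rho_K^k/2$. So for fixed $\rho<\rho_K$ and large $I$, we have $\Theta(\rho)\ge e^{2c/\sqrt h}$ for some $c>0$. Since $e^{c/\sqrt h}$ exceeds every power of $I$, Theorem 2 gives (b) and the lower bound in (a).

For the upper bound, let $\rho_K<\rho'<\rho<1$. Choose $j\ge1$ and a real polynomial $p$ of degree at most $j$, with $p(1)=1$ and $|p|\le(\rho')^j$ on a compact neighborhood of $K$. Use $p_k=p^{\lfloor k/j\rfloor}$ in (10). A long enough truncation of (11) has no zeros for $|z|\le1/\rho$ and $\lambda$ in this neighborhood. Its message size is independent of $I$.

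If $K$ is one interval, put $\alpha=(1-\rho_K)^2/(1-\lambda_+)$. For $\lambda\in K$, the zeros of the classical second-order polynomial
$$
(1-z)(1-\rho_K^2z)+\alpha(1-\lambda)z
$$
have modulus $1/\rho_K$. Divide by $1-\rho_K^2z$ and truncate. This gives a $1$-filter with $c_t=\alpha\rho_K^{2t}$, which is $\rho$-stable for all spectra near $K$. Proposition 1 completes the proof. ∎

For instance, fix $d\ge3$ and let $dW$ be the adjacency matrix of a uniformly random $d$-regular graph. Huang and Yau [16] proved that, for some $c>0$ and with probability tending to one, each nontrivial eigenvalue is within $I^{-c}$ of the corresponding quantile of the Kesten–McKay law. Corollary 1 therefore applies with
$$
K=\Big[-\tfrac{2\sqrt{d-1}}d,\ \tfrac{2\sqrt{d-1}}d\Big],\qquad\rho_K=\frac1{\sqrt{d-1}},
$$
and with $h$ polynomially small in $I$.

For $d=3$, the best rate tends to $0.707$ throughout the range $1\le q<s/2$. For comparison, $\sqrt{\lambda_2}$ tends to $0.971$. At $q=s$ the best rate is $0$, by Proposition 2. A method that tolerates gain errors needs $qb\ge\exp(I^{c'})$, for some $c'>0$, to improve on $1/\sqrt2$ by a fixed margin.

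### B. Rings

Consider an undirected ring with $I\ge6$ nodes and all three gains equal to $1/3$. Then $s=\lfloor I/2\rfloor$, which is also the diameter, and $\sigma\ge c/I^2$. If $\deg p<s$, some entry of $p(W)$ vanishes. When $p(1)=1$, this gives $\max_\Lambda|p|=\|p(W)-\mathbf 1\mathbf 1^\top/I\|\ge1/I$. Hence
$$
\rho^{1-s}/I\le\Theta(\rho)\le\rho^{1-s}.
$$
Theorem 2(b) and the $1$-filter above yield
$$
\frac cI\le\log\frac1{\rho_q(W)}\le\frac{C\log I}I\qquad(1\le q<s/2).
$$
For $q\ge s$ and $b\ge C(I\log I+\log q)$, Theorems 1 and 2(a) yield
$$
\log\frac1{\rho_{q,b}(W)}=\frac{\log(qb)+O(\log I)}{s-1}.
$$
To leading order, doubling the message size or the precision gains one bit of accuracy in the time that a message needs to cross the ring.

## VIII. Conclusion

We related the best linearized rate of time-invariant distributed optimization to the overshoot of the network. Under (8), the required product of message size and precision equals the overshoot, up to factors polynomial in $s$. For $q<s/2$, the overshoot is bounded regardless of memory and precision. On the large networks of Corollary 1 this determines the limiting rate exactly, and a globally convergent Newton method comes arbitrarily close to it.

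One range is not settled. For $s/2\le q<s$, with exact gains and unlimited memory, we excluded rate $0$ but did not determine the infimum. Theorem 2(c) bounds the rate there only in terms of the memory.

## Appendix: A Schottky-type inequality

A family of polynomials of degree $q$ with no zeros at $2q+1$ fixed points is a holomorphic curve omitting $2q+1$ hyperplanes. Bounds for such curves go back to Dufresnoy [17]. The approach through harmonic functions is due to Eremenko and Sodin [18] and Lewis [19], and Cherry and Eremenko [20] made it effective. We follow that approach, with the rescaling idea of Zalcman [21]. We need a constant that is polynomial in the number of functions, and we obtain it by comparing the functions in pairs.

**Lemma 4.** For each $H\ge1$ there are $C_0,c_0>0$ with the following property. Let $\phi$ be harmonic on the closed unit disc, with $|\phi|\le H$. Suppose that $|\phi(\zeta_1)|\ge1$ for some $|\zeta_1|\le1/4$. Then, for every $\varepsilon>0$, the set $\{|\zeta|\le1/4:|\phi(\zeta)|\le\varepsilon\}$ has area at most $C_0\varepsilon^{c_0}$.

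*Proof.* Write $\phi=\operatorname{Re}\sum_ka_k(\zeta-\zeta_1)^k$, with $|a_k|\le2H(4/3)^k$. For a fixed angle $\theta$, the function $t\mapsto\phi(\zeta_1+te^{\mathrm i\theta})$ extends to the holomorphic function
$$
g(t)=\sum_k\operatorname{Re}(a_ke^{\mathrm ik\theta})\,t^k .
$$
It satisfies $|g(0)|\ge1$, and $|g|\le18H$ on $|t|\le2/3$. By Jensen's formula it has at most $n_0=n_0(H)$ zeros $t_j$ in $|t|\le3/5$.

Write $g=g_0\prod_j(t-t_j)$. Then $|g_0(0)|\ge1$, and the maximum principle gives $|g_0|\le18H\cdot15^{n_0}$. Harnack's inequality, applied to $\log(18H\cdot15^{n_0}/|g_0|)$, gives $|g_0|\ge c(H)>0$ on $|t|\le1/2$.

For $\varepsilon<c(H)$, every $t\in[0,1/2]$ with $|g(t)|\le\varepsilon$ is therefore within $(\varepsilon/c(H))^{1/n_0}$ of some $t_j$. Integrating over $\theta$ bounds the area. For larger $\varepsilon$ the claim is trivial. ∎

**Lemma 5.** There is an absolute constant $C_1$ with the following property. Let $\psi_1,\dots,\psi_n$, $n\ge2$, be harmonic on the unit disc and vanish at $0$. Suppose that, at every point, more than $n/2$ of them are within $L>0$ of their maximum. Then
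$$
\max_j\psi_j(z)-\min_j\psi_j(z)\le L\,n^{C_1}(1-|z|)^{-98}.
$$

*Proof.* Take $C_0,c_0$ from Lemma 4 with $H=e^{98}$. Choose $C_1>0$ so that $C_0n^{2-c_0C_1}<\pi/16$ for all $n\ge2$. By dilating and passing to the limit, we may assume that the $\psi_j$ are harmonic on the closed disc. Put
$$
S(z)=Ln^{C_1}+\max_j\psi_j(z)-\min_j\psi_j(z),\qquad
G=\max_{|z|\le1}\ \max_{i,j}\frac{(1-|z|)\,\|\nabla(\psi_i-\psi_j)(z)\|}{S(z)} .
$$
Along any segment, $\log S$ has slope at most $G/(1-|z|)$ almost everywhere. Thus $S(z)\le Ln^{C_1}(1-|z|)^{-G}$, and it suffices to prove $G\le98$.

Suppose that $G>98$, and let the maximum be attained at $z_0$. For $|\zeta|\le1$ define
$$
\phi_j(\zeta)=\frac1{S(z_0)}\,\psi_j\Big(z_0+\frac{49(1-|z_0|)}G\,\zeta\Big).
$$
The points $z$ used here satisfy $1-|z|\ge(1-|z_0|)/2$. So $\log S$ has slope at most $98$ in the variable $\zeta$. Consequently:

- $|\phi_i-\phi_j|\le e^{98}$ on the unit disc, and $|\phi_i(0)-\phi_j(0)|\le1$;
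- some pair has $\|\nabla(\phi_i-\phi_j)(0)\|=49$;
- at each point, a strict majority of the $\phi_j$ is within $\varepsilon=n^{-C_1}$ of the maximum.

Let $\Delta=\{|\zeta|\le1/4\}$. Call a pair $(i,j)$ *far* if $|\phi_i-\phi_j|\ge1$ somewhere on $\Delta$. By Lemma 4, the points of $\Delta$ at which some far pair differs by at most $\varepsilon$ cover an area of at most $n^2C_0\varepsilon^{c_0}<\pi/16$. Some point of $\Delta$ is therefore not covered. The majority $V$ at that point contains no far pair.

Fix $j_0\in V$. At any point of $\Delta$, the majority there intersects $V$. Hence
$$
\max_j\phi_j\le\phi_{j_0}+1+\varepsilon\le\phi_{j_0}+2\quad\text{on }\Delta .
$$
For every $j$, the harmonic function $\phi_{j_0}+2-\phi_j$ is thus nonnegative on $\Delta$ and at most $3$ at the origin. By Harnack's inequality, its gradient at the origin has norm at most $2\cdot3/(1/4)=24$. So $\|\nabla(\phi_i-\phi_j)(0)\|\le48$ for all pairs, a contradiction. ∎
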